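# The Price of Non-Binary Grades in Recommender Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an interactive recommender system, each of $n$ users grades a few of $m$ objects and the system estimates the other grades, given that every user has $\alpha n$ users within $L_1$ distance $D$. Azar, Nisgav and Patt-Shamir showed that for $D\ge1$, non-binary grades cost only a polylogarithmic factor more than binary ones, if a constant factor may be lost in the error. We determine the cost of avoiding this loss when $m=n$. With $s+1$ evenly spaced grades, error $D$ takes $\tilde\Theta(sD/\alpha)$ probes per user, for integer $D\ge 1$ with $sD\le\min\{1/\alpha,\sqrt{\alpha n}\}$. In this range, refining the scale by a factor $s$ multiplies the cost by about $s$. With real grades, error $(1+\epsilon)D$ takes $\tilde\Theta(Q)$ probes per user, where $Q=\frac1{\alpha\epsilon}+\frac1{\epsilon^2}$, provided that $\alpha\le\frac13$, $\epsilon\le\frac1{20}$, $Q\le\epsilon n/2$ and $1\le D\le\alpha\epsilon n/2$. The products in these bounds come from limiting the probes of every user: on average over the users, $\tilde O(1/\alpha+sD)$ and $\tilde O(1/\alpha+1/\epsilon^2)$ probes suffice, respectively.

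## 1. INTRODUCTION

A system that collects opinions has to choose a scale. A fine scale lets people say more in each answer, but it also lets two people of similar taste disagree slightly on many objects. Small, scattered agreements and disagreements are hard to notice when nobody is willing to answer many questions. This paper measures how hard.

**The model.** We work in the interactive model [7, 3], in the form studied by Azar, Nisgav and Patt-Shamir [5]. Each of $n$ users holds a grade in $[0,1]$ for each of $m$ objects, and the system learns one grade by one *probe*. Every user is promised to have $\alpha n$ users, her *friends*, within $L_1$ distance $D$. An algorithm has approximation factor $\gamma$ if it estimates every user's vector to within $\gamma D$. Its *probe complexity* is the number of probes of the busiest user.

**Previous work.** Awerbuch et al. [2] treat the case $D=0$. Alon et al. [1] allow positive $D$ for binary grades. Later algorithms tolerate dishonest users [8] and use fewer probes [11]. For non-binary grades, [5] gives two reductions to the binary case. One handles $s+1$ grades with overhead $s$. The other handles real grades with polylogarithmic overhead when $D\ge1$. Both are proved to keep the approximation factor up to a constant. The resulting complexity is within polylogarithmic factors of the counting bound $\Omega(m/\alpha n)$ when $m\ge n$. That bound involves neither the number of grades nor the precise approximation factor, so it leaves open whether the factor can be kept exactly with small overhead.

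**Our Contribution.** We show that it cannot. Our main result (Theorem 3.4) is that approximation factor 1 with $s+1$ grades requires
$$\Omega\left(\frac{sD}{\alpha\log^{5/2}n}\right)$$
probes. This holds when $m\ge (sD)^2/\alpha$, the integer $sD$ is at least about $\log n$, and $3/n\le\alpha= O(\log^{-5/2}n)$. It applies to randomized, centralized and fully adaptive algorithms, and increasing the number of users weakens it only through the logarithm. The hard inputs use just two adjacent grades. The fine scale matters because it leaves room for $sD$ disagreements within distance $D$.

We also give an algorithm for real grades and $D\ge1$ with approximation factor $1+\epsilon$ and probe complexity $\tilde O(\frac1{\alpha\epsilon}\lceil\frac mn\rceil+\frac1{\epsilon^2})$ (Theorem 4.6). For $m=n$, in the ranges stated in the abstract, the bounds match up to polylogarithmic factors in both the discrete and the continuous case (Theorem 4.1).

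For example, let $m=n$, $D=1$ and $\alpha=n^{-1/3}$. Factor 1 costs $\tilde\Theta(n^{1/3})$ probes with binary grades, and $\tilde\Theta(sn^{1/3})$ with $s+1$ grades, for every $s\le n^{1/3}$. A large enough constant factor costs $\tilde O(n^{1/3})$ on any scale, by [5]. Hence a reduction that keeps the factor exactly must have overhead nearly linear in $s$, and none with polylogarithmic overhead exists for real grades.

The lower bound cannot be obtained by counting the total number of probes. In the same example, factor 1 is attainable with $\tilde O(n^{1/3})$ probes per user on average (Theorem 4.7). For $s=n^{1/3}$, the optimal maximum load is thus about the square of the optimal average load.

We do not optimize logarithms. For $m\gg n$, we leave open whether the term $m/\alpha n$ has to be multiplied by $1/\epsilon$.

**Related Work.** Our lower bound uses two distributions with many equal moments, only one of which has an atom at zero. This idea comes from lower bounds for estimating support size, by Raskhodnikova et al. [12] and by Wu and Yang [13]. Here it hides a community from an adaptive algorithm.

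The algorithm starts from that of [5], and borrows its threshold view of grades and its plan of first finding helpers and then sampling them. It also uses the sparse covers of Awerbuch and Peleg [4].

Matching one user against $K$ *fully known* vectors is studied by Dasgupta, Lee and Long [6]. Herold et al. [10] find a $(1+\epsilon)$-nearest such vector with $\tilde O(K/\mathrm{poly}(\epsilon))$ probes. Additive bounds like that of Theorem 4.7 are familiar from agnostic active learning [9], and we include that theorem for contrast. Under a per-user budget no vector is ever fully known, and this is what the lower bound exploits.

**Organization.** Section 2 gives definitions and the results we use. Section 3 proves the main lower bound. Section 4 treats real grades and derives the tight bounds.

## 2. PRELIMINARIES

**Basic concepts and notation.** The grades form an $n\times m$ matrix $A$ with rows $A_u$. They lie in $\{0,\frac1s,\dots,1\}$ in the *discrete* case, and in $[0,1]$ in the *continuous* case. We write dist for $L_1$ distance. The matrix is *$(\alpha,D)$-similar* if every row is within distance $D$ of at least $\alpha n$ rows, itself included. We assume that $\alpha n$ is an integer and that $n$ is sufficiently large. Logarithms are to base 2. A tilde hides powers of $\log(m+n)$, and w.h.p. means with probability $1-n^{-\Omega(1)}$.

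**The recommendation problem statement.** An algorithm is given $n,m,\alpha,D$. It has approximation factor $\gamma$ if on every $(\alpha,D)$-similar input, with probability at least $2/3$, its output $\hat A$ satisfies $\mathrm{dist}(A_u,\hat A_u)\le\gamma D$ for all $u$. Our algorithms succeed w.h.p.

**Computational model.** Each probe may depend on the results of all earlier probes of all users. We assume that an algorithm obeys its probe bound on every input, since it can be stopped when it is about to exceed it.

**Known bounds.** We use Theorem 4.1 of [5] in the following form.

THEOREM 2.1 ([5]). *There is a constant $\gamma_0$ such that for $D\ge1$, real grades can be reconstructed w.h.p. with approximation factor $\gamma_0$ and probe complexity $O(\frac1\alpha\lceil\frac mn\rceil\log^{9/2}(m+n))$.*

We may assume that the output consists of legal grades, because rounding to the nearest legal grade at most doubles the error.

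We also use the *counting bound* noted in [5]: error at most $m/10$ requires $\Omega(m/\alpha n)$ probes, even for binary grades. The reason is that $\alpha n$ users who share a uniformly random vector must probe at least half of the objects between them.

## 3. THE DISCRETE CASE: A LINEAR LOWER BOUND

In this section we measure grades in steps of the scale. The entries are then 0 and 1, and the distance parameter is an integer $\Delta$, which stands for $sD$.

The idea is as follows. One user has ones on a hidden set $G$ of $\Delta+1$ objects. She has $\alpha n$ friends who each have a single one, located in $G$. The set is too sparse for her to find. The other users could locate it by noticing that a user with a one in $G$ often has no other ones. We choose the densities of the rows so that this is invisible in short samples, even when the samples of all users are pooled.

**Parameters.** Let $L=\lceil\log n\rceil+8$, and assume
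$$\Delta\ge L,\qquad \frac3n\le\alpha\le\frac1{32L^{5/2}}. \tag{1}$$
Put
$$B=\Delta+1,\qquad \xi=\frac{16\alpha\sqrt L}{B},\qquad \bar x=L^2\xi,\qquad N=\Big\lfloor\frac{\Delta}{6\bar x}\Big\rfloor .$$
The instance has $N$ objects. By (1), for large $n$,
$$B\bar x\le\frac12,\qquad \bar x\le\frac1{70},\qquad \frac{B}{7\bar x}\le N\le\frac{\Delta^2}\alpha. \tag{2}$$

**Two distributions of densities.** Let $I$ be distributed as $\mathrm{Bin}(2L,\frac12)-L$. The $2L$-th finite difference of a polynomial of lower degree vanishes, so $E[(-1)^II^i]=0$ for $0\le i<2L$. In particular, $I$ is even with probability $\frac12$.

Let $X_e$ be $\xi I^2$ conditioned on $I$ being even, and let $X_o$ be $\xi I^2$ conditioned on $I$ being odd. Both lie in $[0,\bar x]$, and
$$E[X_e^i]=E[X_o^i]\ \ (0\le i<L),\qquad X_o\ge\xi,\qquad \Pr(X_e=0)=\frac{2}{4^L}\binom{2L}{L}\ge\frac1{\sqrt L}. \tag{3}$$

LEMMA 3.1. *Generate a bit string by drawing $X$ and then setting each bit to 1 independently with probability $X$. If $1\le q\le 1/(2\bar x)$, then the acceptance probabilities of a decision tree of depth at most $q$ under $X=X_e$ and under $X=X_o$ differ by at most $15\cdot2^{-L}$.*

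**Proof:** We may assume that no path reads a bit twice. Given $X=z$, the acceptance probability is the polynomial $\phi(z)=\sum z^{a}(1-z)^{b}$, where the sum is over accepting leaves, and $a,b$ count the ones and zeros read on the way to the leaf.

For complex $z$ we have $|z|+|1-z|\ge1$. By induction on the depth, the sum of $|z|^a|1-z|^b$ over all leaves is therefore at most $(|z|+|1-z|)^q$. On the circle $|z|=1/q$ this gives $|\phi(z)|\le(1+2/q)^q\le e^2$. By Cauchy's estimate, the coefficient of $z^i$ in $\phi$ has absolute value at most $e^2q^i$. Using (3),
$$|E[\phi(X_e)]-E[\phi(X_o)]|\le e^2\sum_{i\ge L}(q\bar x)^i\le 2e^2\,2^{-L}\le15\cdot2^{-L}.\qquad∎$$

**Two distributions of rows.** Let $p(x)=Bx(1-x)^{B-1}$ be the probability that $B$ independent bits of density $x$ contain exactly one 1. By (2), $p(x)\ge B\xi/2$ on $[\xi,\bar x]$. Define a distribution $\pi$ on the support of $X_o$ by
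$$\pi(x)=\frac{w\Pr(X_o=x)}{p(x)},\qquad\text{where}\quad w=\frac1{E[1/p(X_o)]}\ge\frac{B\xi}2=8\alpha\sqrt L .$$
A row from $P_0$ is obtained by drawing $x$ from $\pi$ and then drawing $N$ independent bits of density $x$.

Fix any set $G$ of $B$ objects. A row from $P_0$ has exactly one 1 in $G$ with probability $w$. Given any such restriction to $G$, Bayes' rule shows that $x$ is distributed as $X_o$, and the bits outside $G$ are independent with density $x$.

Define $P_G$ by changing this case only. Draw the restriction to $G$ as in $P_0$. If it has exactly one 1, draw the other bits with a density distributed as $X_e$. Otherwise, draw them from their conditional distribution under $P_0$.

**The instance.** Choose $G$ uniformly among the sets of $B$ objects. A distinguished user $u$ has the indicator vector $\mathbf 1_G$ as her row. Another $\alpha n$ rows are zero. The remaining rows, of which there are at least $n/2$, are drawn independently from $P_G$.

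LEMMA 3.2. *The instance is $(\alpha,\Delta)$-similar with probability at least $0.95$.*

**Proof:** By (3), with probability at least $w/\sqrt L\ge8\alpha$, a row from $P_G$ has a single 1, and that 1 is in $G$. Such a row is at distance $\Delta$ from $\mathbf 1_G$. The expected number of these rows is at least $4\alpha n$. By the Chernoff Bound, there are fewer than $\alpha n$ with probability at most $e^{-9\alpha n/8}<0.04$.

Considering the two cases in the definition of $P_G$ separately, a row has more than $\Delta$ ones with probability at most $2\Pr(\mathrm{Bin}(N,\bar x)\ge\Delta)$. This is at most $2^{1-\Delta}$, because $N\bar x\le\Delta/6$. So, except with probability $n2^{1-\Delta}<0.01$, every user other than $u$ is within distance $\Delta$ of all the zero rows. ∎

LEMMA 3.3. *Run any algorithm of probe complexity at most $q=\lfloor1/(70\bar x)\rfloor$ on the instance, and let $y$ be its output for $u$. Then $\Pr(\mathrm{dist}(y,\mathbf 1_G)<B)\le0.36$.*

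**Proof:** Let $\mathcal E$ be the event $\mathrm{dist}(y,\mathbf 1_G)<B$. We change the input in two steps.

First, replace the rows drawn from $P_G$ by rows drawn from $P_0$, one at a time. To analyze one replacement, fix $G$, the coins of the algorithm, all other rows, and the restriction of the current row to $G$. Unless this restriction has exactly one 1, the two conditional distributions are equal. If it does, then $\mathcal E$ is decided by a tree of depth at most $q$ in the remaining bits of the row, and Lemma 3.1 applies. All replacements together change $\Pr(\mathcal E)$ by at most $15n2^{-L}<0.06$.

Second, replace the row of $u$ by zeros, leaving the definition of $\mathcal E$ unchanged. The execution is now independent of $G$. It differs from the previous execution only if $u$ probes an object of $G$. By (2), this has probability at most $qB/N\le7q\bar x\le0.1$.

In the last experiment $y$ is independent of $G$. We have
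$$\mathrm{dist}(y,\mathbf 1_G)\ge B+\|y\|_1-2\sum_{j\in G}|y_j| ,$$
so $\mathcal E$ requires $\sum_{j\in G}|y_j|>\|y\|_1/2$. Given $y$, this sum has expectation $\|y\|_1B/N$. By Markov's Inequality, $\mathcal E$ has probability at most $2B/N\le14\bar x\le0.2$. Adding the three bounds proves the lemma. ∎

THEOREM 3.4. *Let $\alpha$ and the integer $\Delta$ satisfy (1). Let $D>0$ and $r=\lceil D/\Delta\rceil$, and suppose that $m\ge r\Delta^2/\alpha$. Any algorithm with approximation factor less than $1+1/\Delta$ for $(\alpha,D)$-similar matrices with grades in $\{0,\frac D{r\Delta}\}$ has probe complexity at least*
$$\frac{\Delta}{1120\,\alpha L^{5/2}} .$$
*In particular, for $\Delta=sD$ we have $r=1$, and the bound holds for approximation factor 1 in the discrete case.*

**Proof:** Replace each object of the instance by $r$ copies, multiply all entries by $D/(r\Delta)\le1$, and add zero columns to reach $m$ objects. Distances are multiplied by $D/\Delta$. Each probe of the new matrix is simulated by at most one probe of the same user in the old one.

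Given an estimate of the new row of $u$ with error less than $(1+1/\Delta)D$, sum it over the copies of each object and multiply by $\Delta/D$. This gives an estimate of $\mathbf 1_G$ with error less than $B$. By Lemma 3.2, the algorithm produces such an estimate with probability at least $0.95\cdot\frac23>0.36$. By Lemma 3.3, its probe complexity exceeds $1/(70\bar x)=B/(1120\alpha L^{5/2})$. ∎

## 4. THE CONTINUOUS CASE

In this section we show that Theorem 3.4 is tight. The algorithm is for real grades, and the discrete bound follows from it. We first state the overall result, which is proved in Section 4.4.

THEOREM 4.1. *Let $m=n$.*

*(a) Let $\alpha\le\frac13$, $0<\epsilon\le\frac1{20}$ and $Q=\frac1{\alpha\epsilon}+\frac1{\epsilon^2}$. If $Q\le\epsilon n/2$ and $1\le D\le\alpha\epsilon n/2$, then the optimal probe complexity for approximation factor $1+\epsilon$ in the continuous case is $\tilde\Theta(Q)$.*

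*(b) Let $s,D$ be positive integers with $sD\le\min\{1/\alpha,\sqrt{\alpha n}\}$. The optimal probe complexity for approximation factor 1 with $s+1$ grades is $\tilde\Theta(sD/\alpha)$.*

Comparing two users to accuracy $\epsilon D$ calls for sampling at a rate proportional to $1/\epsilon^2$. A user can afford this rate only on a small region. The algorithm therefore finds such a region for each user, so that ignoring everything else does little harm.

**High-level algorithm.**

1. Use Theorem 2.1 to form cells of users who are close to a common reference vector. Represent each user by the set of thresholds on which she differs from it.
2. Use coarse sampling to restrict these sets to small known regions.
3. Sample the regions finely, choose the most useful helpers for each user, and copy from random helpers.

Before giving the details, we show that the term $1/\epsilon^2$ is needed.

### 4.1 A second lower bound

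The following is a standard biased-coin argument.

LEMMA 4.2. *If $\alpha\le\frac13$, $0<\epsilon\le\frac1{20}$, $m\ge\epsilon^{-3}$ and $0<D\le m/3$, then approximation factor $1+\epsilon$ in the continuous case requires $\Omega(1/\epsilon^2)$ probes.*

**Proof:** Define $a\le1$ by $D=am(\frac12-3\epsilon)$. Split all users but one, $u$, evenly between the all-0 and the all-$a$ vectors. Draw a uniform sign $\sigma$. Each grade of $u$ is independently $a$ with probability $\frac12+4\sigma\epsilon$, and 0 otherwise. By Hoeffding's Inequality, the matrix is $(\alpha,D)$-similar except with probability $e^{-2\epsilon^2m}\le e^{-40}$.

Suppose that $u$ makes at most $c/\epsilon^2\le\epsilon m$ probes, for a small constant $c$. By Pinsker's Inequality, the transcripts under the two signs are at total variation distance at most $0.1$. We may assume that the output $y$ for $u$ lies in $[0,a]^m$. Let $\Sigma$ be the sum of $2y_j-a$ over the objects that $u$ did not probe. Then $\sigma\Sigma\le0$ with probability at least $0.45$.

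Given $\sigma$ and the transcript, the errors on the unprobed objects are independent, with means $a/2-4\sigma\epsilon(2y_j-a)$. If $\sigma\Sigma\le0$, then except with probability $e^{-40}$ their sum is at least
$$\tfrac12a(1-\epsilon)m-\epsilon am>(1+\epsilon)D .$$
So with probability more than $1/3$, the input is $(\alpha,D)$-similar and the algorithm fails. ∎

### 4.2 From preference vectors to sets

From now on $D\ge1$ and $t=\alpha n$.

LEMMA 4.3. *With probe complexity $\tilde O(\frac1\alpha\lceil\frac mn\rceil)$ one can find sets of users $V$, called cells, each with a kernel $V_0\subseteq V$ and a vector $z$ of legal grades, such that w.h.p.:*

- *the kernels partition the users, and each user is in $O(\log n)$ cells;*
- *all friends of a user in $V_0$ belong to $V$;*
- *$\mathrm{dist}(A_v,z)\le\rho$ for all $v\in V$, where $\rho=\Theta(D\log n)$ is known.*

**Proof:** Compute $\hat A$ by Theorem 2.1. Join two users if their rows in $\hat A$ are within distance $(2\gamma_0+1)D$. Friends are then adjacent. We grow balls in this graph, as in [4].

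In one pass, let $W$ start as the set of users not yet in a kernel. While $W$ is nonempty, pick $c\in W$ and the least $i\ge0$ with
$$|\mathrm{Ball}(c,2i+2)\cap W|\le2\,|\mathrm{Ball}(c,2i)\cap W| .$$
Then $i\le\log n$. Take $\mathrm{Ball}(c,2i)\cap W$ as a kernel, add all its neighbors to form the cell, and set $z=\hat A_c$. Delete $\mathrm{Ball}(c,2i+2)$ from $W$.

Kernels of the same pass are at least three hops apart, so their cells are disjoint. Each pass places at least half of the remaining users in kernels, so there are $O(\log n)$ passes. We can take $\rho=\gamma_0D+(2\log n+1)(2\gamma_0+1)D$. ∎

Each cell is treated separately, so fix one. Let $\Gamma=\{1,\dots,m\}\times[0,1)$, and let $\Gamma_j$ be the part belonging to object $j$. For $T\subseteq\Gamma$, let $\mu(T)$ be its total length divided by $\rho$. Represent user $v$ by
$$S_v=\{(j,x):\ \min(A_{vj},z_j)\le x<\max(A_{vj},z_j)\}.$$
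Then $\mu(S_v)\le1$ and $\mathrm{dist}(A_u,A_v)=\rho\,\mu(S_u\triangle S_v)$. To *probe a point* of $\Gamma_j$ means to probe object $j$, which reveals $S_v\cap\Gamma_j$.

Conversely, a set $T$ defines a vector $y(T)\in[0,1]^m$. Its $j$-th entry is $z_j$, plus the length of the part of $T\cap\Gamma_j$ above $z_j$, minus the length of the part below $z_j$. Note that $y(S_u)=A_u$.

DEFINITION 4.1. *The gain of a set $T$ for user $u$ is $g_u(T)=2\mu(T\cap S_u)-\mu(T)$.*

Gain is additive over disjoint sets, and $g_u(T)\le\mu(T\cap S_u)$. Also $g_u(T)=\mu(S_u)-\mu(S_u\triangle T)$. Writing $\theta_u=\mu(S_u)-D/\rho$, we obtain
$$g_u(S_v)\ge\theta_u\ \text{ for every friend $v$ of $u$},\qquad \mathrm{dist}(y(T),A_u)\le D+\rho\,(\theta_u-g_u(T)). \tag{4}$$

The values $z_j$ and $A_{vj}$ cut $\Gamma$ into at most $m(n+2)$ intervals, which we call *atoms*. Apart from random point samples, every subset of $\Gamma$ constructed below is a union of atoms.

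### 4.3 Restricting the sets to small regions

Fix an accuracy $\delta\in(0,1)$ with $1/\delta$ at most polynomial in $m+n$. Let $\lambda=C\log(m+n)$ for a large constant $C$. Let $P=O(\log n)$ be the least integer with $0.91^{P-1}n<0.44$, and put
$$J=P\lceil\log(1/\delta)\rceil,\qquad f=\frac t{8J},\qquad \tau=\frac{\delta f}{20}.$$

We use two kinds of sampling, always with fresh randomness.

In a *census*, each user probes each object independently with probability $\beta=\min\{1,\lambda/\tau\}$. This costs $\tilde O(1+m/(\delta t))$ probes per user w.h.p.

Suppose that each user $v$ in a set $F$ has a set $R_v$, which is the intersection of $S_v$ with a known region. For $h\ge\tau$, let $\mathrm{Pop}(F,h)$ consist of the points that lie in $R_v$ for at least $\beta h$ of the users $v\in F$ who probed them in the census. This region is known once the census is taken. Apply the Chernoff Bound to each atom. W.h.p., every point inside the region lies in at least $h/2$ of the sets $R_v$, and every point outside it lies in at most $2h$. Integrating, we get, for every $u\in V$,
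$$\mu(\mathrm{Pop}(F,h))\le\frac2h\sum_{v\in F}\mu(R_v),\qquad \sum_{v\in F}\mu\big((R_v\cap S_u)\setminus\mathrm{Pop}(F,h)\big)\le2h. \tag{5}$$

A *sample of rate $\kappa$* is a Poisson process on $\Gamma$ with intensity $\kappa\mu$. W.h.p., a set $T$ fixed beforehand receives $O(\kappa\mu(T)+\lambda)$ points. Their number divided by $\kappa$ estimates $\mu(T)$. By the Chernoff Bound, the error is w.h.p. at most $b/100$ if $\mu(T)\le b$ and $\kappa=\lambda/b$. It is w.h.p. at most $\delta/3$ if $\mu(T)\le1$ and $\kappa=\lambda/\delta^2$.

We use these statements polynomially many times in $m+n$. For large $C$ they all hold simultaneously w.h.p., and we assume below that they do.

Algorithm 1 receives a set $U\subseteq V$ of users to be served, and a known region $K_v$ for each $v\in V$. All points of $K_v$ start as *undecided* for $v$, and each is eventually *kept* or *dropped*. These decisions are final, and the current status of every point is known. We write $R_v$ for the part of $S_v$ that is currently undecided.

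---

**Algorithm 1** RESTRICT$(U,(K_v)_{v\in V})$

For $b=2^{-i}$, where $i=0,\dots,\lceil\log(1/\delta)\rceil-1$, make all users *active* and repeat Steps 1–4 $P$ times.

1. Take a census and let $H=\mathrm{Pop}(V,\tau)$. Every user drops her undecided points outside $H$.
2. Draw a sample of rate $\lambda/b$. Each $u\in U$ probes its points in $H$, and each $v\in V$ probes its points in $H\cap K_v$. Estimate all $\mu(R_v)$ and $\mu(R_v\cap S_u)$. Deactivate $v$ if the estimate of $\mu(R_v)$ is below $0.45b$. An active $v$ is *attached* to $u$ if the estimate of $\mu(R_v\cap S_u)$ is at least $0.2b$.
3. Start with no groups. While some $u\in U$ has at least $f$ attached users who are in no group, form a group of all those users. Every active user left without a group drops all her undecided points and is deactivated.
4. Take a census. For each group $F$, let $Z_F=\mathrm{Pop}(F,b|F|/20)$. Each $v\in F$ keeps her undecided points in $Z_F$.

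Finally, drop all undecided points. Return, for each $v$, the region $M_v\subseteq K_v$ of kept points.

---

We call one execution of Steps 1–4 a *phase*. There are $J$ phases. Since $b>\delta$ and $|F|\ge f$, the threshold in Step 4 is at least $\tau$.

LEMMA 4.4. *While scale $b$ is processed, $\mu(R_v)\le b$ for all $v$. After the last scale, $\mu(R_v)\le\delta$. Moreover $\mu(M_v)\le40J$, and if $|U|=1$ then $\mu(\bigcup_vM_v)\le40J$.*

**Proof:** We use induction on the scales. The bound holds for $b=1$, and the sets $R_v$ only shrink. Assume that it holds for $b$. The estimates in Step 2 then have error at most $0.01b$.

Consider a group $F$ formed for user $u$. By (5), $\mu(Z_F)\le40$. Each member has $\mu(R_v\cap S_u)\ge0.19b$, so (5) also gives
$$\sum_{v\in F}\mu(R_v\cap Z_F)\ge0.19\,b|F|-0.1\,b|F|\ge0.09\sum_{v\in F}\mu(R_v).$$
Every user who remains active is in a group. Hence each phase multiplies the sum of $\mu(R_v)$ over active users by at most $0.91$. The sum starts at no more than $nb$, so after $P-1$ phases it is below $0.44b$, and phase $P$ deactivates everyone. A deactivated user has $\mu(R_v)\le0.46b\le b/2$. This completes the induction, and the last value of $b/2$ is at most $\delta$.

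In each phase, $M_v$ grows by a subset of at most one region $Z_F$. If $|U|=1$, each phase has at most one group. The last two claims follow. ∎

LEMMA 4.5. *For each $u\in U$, all but at most $t/4$ users $v$ satisfy*
$$g_u(S_v\cap M_v)\ge g_u(S_v\cap K_v)-2\delta .$$

**Proof:** By additivity, it suffices to bound the total gain of the dropped parts of $S_v$.

By (5), the parts dropped in Step 1 meet $S_u$ in total measure at most $2\tau J$, summed over all users and phases. Their gain therefore exceeds $\delta$ for at most $2\tau J/\delta\le t/8$ users.

Suppose that $v$ drops $R_v$ in Step 3 and is not attached to $u$. Then $\mu(R_v)\ge0.44b$ and $\mu(R_v\cap S_u)\le0.21b$, so the gain is negative. In each phase, fewer than $f$ of the users left without a group are attached to $u$. This gives at most $fJ=t/8$ further exceptions.

The part dropped at the end has gain at most $\delta$, by Lemma 4.4. ∎

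### 4.4 Reconstructing the preference vectors

We apply RESTRICT twice. The first application gives each user a small region on which she helps others. The second gives each user a small region on which she receives help.

---

**Algorithm 2** REFINE$(V,V_0,z)$, with $\delta=\epsilon D/(7\rho)$

1. Run RESTRICT with $U=V_0$ and $K_v=\Gamma$, obtaining regions $M_v$.
2. For each $u\in V_0$, run RESTRICT with $U=\{u\}$ and $K_v=M_v$, obtaining regions $M_{uv}$. These runs proceed in lockstep and share their censuses and samples. Let $Y_u=\bigcup_vM_{uv}$ and $T_{uv}=S_v\cap M_{uv}$.
3. Draw a sample of rate $\lambda/\delta^2$. Each $v\in V$ probes its points in $M_v$, and each $u\in V_0$ probes its points in $Y_u$. Estimate all $g_u(T_{uv})$. Let $F_u$ be the $\lceil t/2\rceil$ users $v$ with the largest estimates.
4. Take a census. For each $u\in V_0$, define a set $T_u$ object by object.
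   - If $\mu(Y_u\cap\Gamma_j)>\delta^2/(40J\lambda)$, then $u$ probes $j$, and $T_u$ agrees with $S_u$ on $\Gamma_j$.
   - Otherwise, choose a uniformly random $v\in F_u$ among those who probed $j$ in this census, and let $T_u$ agree with $T_{uv}$ on $\Gamma_j$. Fail if there is no such $v$.
5. Output $y(T_u)$ for each $u\in V_0$.

---

THEOREM 4.6. *For $D\ge1$ and $0<\epsilon\le1$, any $(\alpha,D)$-similar matrix with grades in $[0,1]$ can be reconstructed w.h.p. with approximation factor $1+\epsilon$ and probe complexity*
$$\tilde O\left(\frac1{\alpha\epsilon}\left\lceil\frac mn\right\rceil+\frac1{\epsilon^2}\right).$$
*In the discrete case the output consists of legal grades.*

**Proof:** If $\epsilon<1/m$, probe everything. Otherwise, apply Lemma 4.3 and run REFINE on each cell. Note that $\delta=\Theta(\epsilon/\log n)$.

*Approximation.* Fix $u\in V_0$. She has at least $t$ friends in $V$. By (4) and two applications of Lemma 4.5, at least $t/2$ users satisfy $g_u(T_{uv})\ge\theta_u-4\delta$. Since $T_{uv}\subseteq M_v\cap Y_u$, the probes of Step 3 suffice to estimate both $\mu(T_{uv})$ and $\mu(T_{uv}\cap S_u)$ within $\delta/3$. Each gain is thus estimated within $\delta$, and every $v\in F_u$ has $g_u(T_{uv})\ge\theta_u-6\delta$.

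Since $|F_u|\ge\tau$, w.h.p. every object is probed by a member of $F_u$ in Step 4. For the analysis, choose $v$ uniformly from $F_u$ when this fails. By symmetry, the chosen users are then uniform in $F_u$, independently for different objects. On an object that $u$ probes herself, the gain is the largest possible. Hence $E[g_u(T_u)]\ge\theta_u-6\delta$.

On each other object $j$, the gain lies in $[-\mu_j,\mu_j]$, where $\mu_j=\mu(Y_u\cap\Gamma_j)$. By Lemma 4.4, $\mu(Y_u)\le40J$, so the sum of $\mu_j^2$ over these objects is at most $\delta^2/\lambda$. Hoeffding's Inequality gives $g_u(T_u)\ge\theta_u-7\delta$, except with probability $e^{-\lambda/2}$. By (4), the error is at most $D+7\delta\rho=(1+\epsilon)D$.

*Probe complexity.* We count the probes of one user in one cell.

- There are $O(J)$ censuses, each costing $\tilde O(1+m/(\delta t))$.
- She belongs to $U$ in at most two runs of RESTRICT. By (5) and Lemma 4.4, $\mu(H)\le2nb/\tau$. So in each phase, $H$ receives $O(\lambda n/\tau)=\tilde O(1/(\alpha\delta))$ sample points. This also bounds her sample probes as a member of $V$ in Step 1 of REFINE.
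- As a member of $V$ in Step 2, she probes only sample points in $M_v$. The samples are shared and $\mu(M_v)\le40J$, so all runs together cost her $\tilde O(1/\delta)$.
- Step 3 and the direct probes in Step 4 cost $\tilde O(1/\delta^2)$.

Each user is in $O(\log n)$ cells, and the bound follows.

In the discrete case, the endpoints of all atoms are multiples of $1/s$. Hence so are the entries of $y(T_u)$. ∎

**Proof of Theorem 4.1:** (a) The upper bound is Theorem 4.6. The assumptions give $m\ge\epsilon^{-3}$, so Lemma 4.2 yields $\Omega(1/\epsilon^2)$.

Let $\Delta=\lceil1/\epsilon\rceil-1$. Then $1+\epsilon<1+1/\Delta$, $\alpha n\ge3$, and
$$\lceil D/\Delta\rceil\frac{\Delta^2}\alpha\le\frac1{\alpha\epsilon^2}+\frac D{\alpha\epsilon}\le n .$$
If (1) holds, Theorem 3.4 yields $\tilde\Omega(1/(\alpha\epsilon))$. If $\Delta<L$, the counting bound $\Omega(1/\alpha)$ yields the same. If $\alpha>1/(32L^{5/2})$, then $Q=\tilde O(1/\epsilon^2)$ and Lemma 4.2 suffices.

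(b) Apply Theorem 4.6 with $\epsilon=1/(2sD)$. The error is a multiple of $1/s$ and is at most $D+1/(2s)$, so it is at most $D$. The cost is $\tilde O(sD/\alpha+(sD)^2)=\tilde O(sD/\alpha)$.

For the lower bound, let $\Delta=sD$, so that $\Delta^2/\alpha\le m$. If (1) holds, use Theorem 3.4. If it does not, then $sD=\tilde O(1)$, because $sD\le\min\{1/\alpha,\sqrt{\alpha n}\}$, and the counting bound suffices. ∎

### 4.5 The average number of probes

Finally, we show that the products in Theorem 4.1 disappear if a few users may probe everything.

THEOREM 4.7. *Let $D\ge1$ and $0<\epsilon\le1$. Approximation factor $1+\epsilon$ is attainable w.h.p. with an average of $\tilde O(\frac1\alpha\lceil\frac mn\rceil+\frac1{\epsilon^2})$ probes per user. In the discrete case, factor 1 is attainable w.h.p. with an average of $\tilde O(\frac1\alpha\lceil\frac mn\rceil+sD)$.*

**Proof:** Compute $\hat A$ by Theorem 2.1. Draw $\lceil\lambda/\alpha\rceil$ random users, the *volunteers*, and let them probe all objects. W.h.p., every user has a friend among them.

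For user $u$, define sets and gains as in Section 4.2, with $z=\hat A_u$ and $\rho=(\gamma_0+1)D$. Ignore volunteers farther than $\rho$ from $z$, since none of them is a friend of $u$.

Start with $Y=\emptyset$ and go through the remaining volunteers $v$. If $S_v\setminus Y$ is nonempty, $u$ probes $\lceil\lambda\rceil$ uniform points in it, and estimates within $1/8$ the fraction of it that lies in $S_u$. If the estimate is at least $3/8$, add $S_v\setminus Y$ to $Y$. Then let $T_v=S_v\cap Y$, for the current $Y$.

A rejected part has gain at most 0, so $g_u(T_v)\ge g_u(S_v)$. The accepted parts are disjoint, and at least a quarter of each lies in $S_u$, so $\mu(Y)\le4$.

Let $\delta=\epsilon D/(2\rho)$. User $u$ probes a sample of rate $\lambda/\delta^2$ on $Y$, and outputs $y(T_v)$ for the $v$ of largest estimated gain. By (4), the error is at most $(1+\epsilon)D$. In the discrete case, $Y$ meets at most $4\rho s=O(sD)$ objects. She can instead probe all of them and compute the gains exactly, which gives error at most $D$. ∎

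## 5. REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: an interactive recommendation system. In *Proc. SPAA*, 2006.

[2] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. Tuttle. Collaborate with strangers to find own preferences. In *Proc. SPAA*, 2005.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. SODA*, 2005.

[4] B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. FOCS*, 1990.

[5] Y. Azar, A. Nisgav, and B. Patt-Shamir. Recommender systems with non-binary grades. In *Proc. SPAA*, 2011.

[6] S. Dasgupta, W. S. Lee, and P. M. Long. A theoretical analysis of query selection for collaborative filtering. *Machine Learning*, 51, 2003.

[7] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. STOC*, 2002.

[8] S. Gilbert, R. Guerraoui, F. M. Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *Proc. SPAA*, 2010.

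[9] S. Hanneke. Agnostic active learning is always better than passive learning. In *Proc. NeurIPS*, 2025.

[10] M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma, and Z. Wu. Sublinear data structures for nearest neighbor in ultra high dimensions. arXiv:2503.03079, 2025.

[11] A. Nisgav and B. Patt-Shamir. Improved collaborative filtering. In *Proc. ISAAC*, 2011.

[12] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39(3), 2009.

[13] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.
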